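# Two-sided duality gap estimates for neural Monge maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural solvers for the Monge problem train a map against a dual potential, and their accuracy is measured by two duality gaps. Fan et al. bounded a weighted squared error of the map linearly in these gaps, for a restricted class of costs and a regular trained potential. We prove such a bound for every map, every potential and every nondegenerate twisted $C^2$ cost, with a weight that depends only on the transport problem. Under the weak Ma–Trudinger–Wang (MTW) condition on $c$-convex domains, we prove that the gaps are equivalent to the error in a natural divergence, uniformly over all targets. This identifies the best possible weight up to a constant. The MTW condition is also necessary for the equivalence.

## 1 Introduction

Optimal transport (OT) maps are now routinely learned from samples by neural networks. Given probability measures $\rho_a,\rho_b$ and a cost $c$, the **Monge problem** is
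$$\min_{T_\sharp\rho_a=\rho_b}\int c(x,T(x))\,d\rho_a ,$$
and its solution $T_*$ is the **Monge map**. Fan et al. (2021) approximate $T_*$ by solving $\sup_f\inf_T\mathcal L(T,f)$, where
$$\mathcal L(T,f)=\int [c(x,T(x))-f(T(x))]\,d\rho_a+\int f\,d\rho_b .$$
A computed pair $(T,f)$ has the duality gaps
$$\mathcal E_1(T,f)=\mathcal L(T,f)-\inf_{\tilde T}\mathcal L(\tilde T,f),\qquad 
\mathcal E_2(f)=\sup_{\tilde f}\inf_{\tilde T}\mathcal L(\tilde T,\tilde f)-\inf_{\tilde T}\mathcal L(\tilde T,f).$$
Write $\mathcal E=\mathcal E_1+\mathcal E_2$. The main estimate of Fan et al. (their Theorem 4) is $\|T-T_*\|_{L^2(\beta\rho_a)}\le\sqrt{2\mathcal E}$.

That estimate requires $\partial_{yy}c$ to be independent of $x$. It also requires $f$ to be $C^2$, $c$-concave and nondegenerate, which training does not enforce. Its weight $\beta$ depends on $T$ and $f$, so it may vanish in the limit of training. Recent results dispense with regularity of $f$, but give at best the $L^2$ error $\mathcal E^{1/4}$. This rate is sharp for the worst target, but it does not improve on easier problems.

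**Our contribution** has four parts.

1. We keep the exponent $1/2$ and remove the conditions on $f$ and on $\partial_{yy}c$. One explicit weight serves all pairs $(T,f)$ (Theorem 1).
2. For MTW costs we bound the gaps above and below by the error, measured in the divergence of the true potential (Theorem 2).
3. For these costs we deduce the optimal weight and the optimal error modulus of each individual problem, up to a constant (Corollary 1).
4. We show that the two-sided estimate characterizes the MTW condition (Theorem 3).

## 2 A brief background of duality gaps

Let $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ be compact sets carrying $\rho_a$ and $\rho_b$. A *map* is a Borel function $T:X\to Y$, and a *potential* is a bounded Borel function $f:Y\to\mathbb R$. "Almost everywhere" (a.e.) refers to $\rho_a$.

**Assumption 1 (on cost).** We have $c\in C^2(\mathbb R^n\times\mathbb R^m)$, and for some $\sigma>0$,
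$$|\nabla_xc(x,y)-\nabla_xc(x,y')|\ge\sigma|y-y'|\qquad(x\in X,\ y,y'\in Y).$$

By compactness, this holds if $\nabla_xc(x,\cdot)$ is injective and $\partial_{xy}c$ has rank $m$.

**Assumption 2 (on marginals).** The source $\rho_a$ is absolutely continuous. The target $\rho_b$ is arbitrary.

For a potential $f$, define
$$f^c(x)=\sup_{y\in Y}\{f(y)-c(x,y)\},\qquad D_f(x,y)=f^c(x)+c(x,y)-f(y)\ge0 .$$
The envelope $\hat f(y)=\min_{x\in X}\{f^c(x)+c(x,y)\}$ is continuous and satisfies $\hat f^c=f^c$ on $X$ and $0\le D_{\hat f}\le D_f$. We call $f$ *$c$-concave* if $f=\hat f$. In that case each $y$ has a point $x\in X$ with $D_f(x,y)=0$.

The function $f^c$ is locally semiconvex. Where it is differentiable, $D_{\hat f}(x,y)=0$ forces $\nabla f^c(x)=-\nabla_xc(x,y)$. Hence $D_{\hat f}(x,\cdot)$ has exactly one zero $T_f(x)$ for a.e. $x$. For continuous $f$, this is the unique maximizer of $f-c(x,\cdot)$.

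By Kantorovich duality (Villani, 2009, Theorem 5.10), there is a $c$-concave optimal potential $f_*$, and $T_*=T_{f_*}$ is the unique Monge map. Since $\inf_T\mathcal L(T,f)=\int f\,d\rho_b-\int f^c\,d\rho_a$ and $T_{*\sharp}\rho_a=\rho_b$,
$$\mathcal E_1(T,f)=\int D_f(x,T(x))\,d\rho_a,\qquad \mathcal E_2(f)=\int D_f(x,T_*(x))\,d\rho_a. \tag{1}$$
Optimizing over $\mathbb R^m$ instead of $Y$ only increases the gaps, so our upper bounds on the error remain valid under that convention.

Put $D_*=D_{f_*}$. The *intrinsic error* of a map is
$$\Delta(T)=\int D_*(x,T(x))\,d\rho_a .$$
It vanishes only when $T=T_*$ a.e. For the quadratic cost it is an averaged Bregman divergence between $T$ and $T_*$.

## 3 Error Estimation via Duality Gaps

### 3.1 General costs

Call a Borel function $\beta\ge0$ an *admissible weight* if
$$\int\beta\,|T-T_*|^2\,d\rho_a\le\mathcal E_1(T,f)+\mathcal E_2(f)\qquad\text{for all maps }T\text{ and potentials }f.$$
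Let $\Sigma$ be the maximum of $\|\partial_{xy}c\|$ on $\operatorname{conv}X\times\operatorname{conv}Y$, and set
$$L(x)=\operatorname*{ess\,sup}_{x'\sim\rho_a}\frac{|T_*(x')-T_*(x)|}{|x'-x|},\qquad 
\beta_*(x)=\inf_{y\in Y,\ y\ne T_*(x)}\frac{D_*(x,y)}{|y-T_*(x)|^2}.$$

For a unit vector $\theta$, let $A(x,s,\theta)=\{x'\in B(x,s):\theta\cdot(x'-x)\ge s/2\}$. This cap fills a fixed fraction $\alpha_n$ of the ball. Fix $\alpha\in(0,\alpha_n)$, and let $\delta(x)$ be the largest $r\in[0,1]$ such that
$$\rho_a(A(x,s,\theta))\ge\alpha\,\rho_a(B(x,s))\qquad\text{for all }s\le r\text{ and all }\theta .$$

**Theorem 1 (Error Estimation for Arbitrary Potentials).** *Under Assumptions 1 and 2, there is $\gamma>0$, depending only on $c,X,Y,\alpha$, such that*
$$\beta=\gamma\min\{\delta,1/L\}$$
*is admissible and positive a.e. Conversely, every admissible weight is at most $\beta_*$ a.e., and $\beta_*\le\Sigma/L$ a.e.*

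*Sketch of proof.* If $T$ makes an error at $x$, then either the integrand of $\mathcal E_1$ is large at $x$, or the integrand of $\mathcal E_2$ is large on a whole cap near $x$. A maximal inequality sums these alternatives. The full proof is in Appendix A.

**Remark 1.** Splitting the integral at $\{\beta<t\}$ gives
$$\|T-T_*\|^2_{L^2(\rho_a)}\le \mathcal E/t+(\operatorname{diam}Y)^2\rho_a(\beta<t).$$
Suppose $X$ is the closure of a Lipschitz domain, on which the density lies between two positive constants. For small $\alpha$ we have $\delta\ge\min\{1,\operatorname{dist}(\cdot,\partial X)\}$, and Lemma 1 gives $\rho_a(\beta<t)\le Ct$. This recovers the rate $\mathcal E^{1/4}$ for all targets. If $T_*$ is Lipschitz, Theorem 1 gives the rate $\mathcal E^{1/2}$ on every compact subset of the interior, whatever $f$ is.

### 3.2 Two-sided estimates

**Assumption 3 (on geometry).** We have $n=m=d$ and $c\in C^4$, the sets $X,Y$ have nonempty interior, and $\partial_{xy}c$ is invertible on $X\times Y$. For each $y\in Y$, the map $x\mapsto-\nabla_yc(x,y)$ is injective on $X$ with convex image $X_y$. The same holds with $x$ and $y$ exchanged. The density of $\rho_a$ on $X$ lies between two positive constants.

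This implies Assumptions 1 and 2. It also makes $f_*$ unique up to a constant, because $\nabla f_*^c$ is determined a.e. on the connected interior of $X$.

A *$c$-segment with base $y$* is a path $(x_s)_{s\in[0,1]}$ in $X$ along which $\nabla_yc(x_s,y)$ is affine. Segments in $Y$ are defined symmetrically. Under Assumption 3, the following are equivalent (Loeper, 2009; Kim and McCann, 2010; Villani, 2009, Chapter 12):

- the weak MTW condition on $X\times Y$;
- **(L$_X$)** $s\mapsto c(x_s,y)-c(x_s,y')$ is quasi-convex, for every $c$-segment with base $y$ and every $y'\in Y$;
- **(L$_Y$)** $s\mapsto c(x,y_s)-c(x',y_s)$ is quasi-convex, for every $c$-segment with base $x$ and every $x'\in X$.

Let $\kappa$ be the supremum over $y$ of the ratio between the essential supremum and infimum of $\rho_a/|\det\partial_{xy}c(\cdot,y)|$ on $X$. Let $M\ge1$ be the constant of Lemma 2, which depends only on $c,X,Y$. Put
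$$\Lambda=(d+1)\,\kappa M .$$
The costs allowed by Fan et al. have the form $\Psi(x)+F(x)^\top y+\Phi(y)$. They satisfy the MTW condition with $M=1$.

**Theorem 2 (Equivalence of Gaps and Error).** *Suppose Assumption 3 and the weak MTW condition hold. For every target, every map $T$ and every potential $f$,*
$$\Delta(T)\le\Lambda(\mathcal E_1+2\mathcal E_2),\qquad \Delta(T_f)\le(\Lambda-1)\mathcal E_2. \tag{2}$$
*If $f$ is $c$-concave, then also*
$$\mathcal E_1\le\Lambda\big(\Delta(T)+2\Delta(T_f)\big),\qquad \mathcal E_2\le(\Lambda-1)\Delta(T_f), \tag{3}$$
*and therefore*
$$\frac{\Delta(T)+\Delta(T_f)}{3\Lambda}\ \le\ \mathcal E_1+\mathcal E_2\ \le\ 3\Lambda\big(\Delta(T)+\Delta(T_f)\big).$$

*Sketch of proof.* Put $v=f-f_*$ and $k(t)=\mathcal E_2(f_*+tv)$. Then $k'(t)$ is the integral over $a$ of the mass whose image has crossed the level set $\{v=a\}$ by time $t$. Contracting Laguerre cells along $c$-segments shows that a definite fraction of this mass crosses early. This gives $tk'(t)\le\Lambda k(t)$. Continuing the path beyond $t=1$ handles an arbitrary $T$. The full proof is in Appendix B.

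Let $\omega(\varepsilon)$ be the supremum of $\|T-T_*\|^2_{L^2(\rho_a)}$ over all pairs with $\mathcal E\le\varepsilon$. Let $\omega_*(\varepsilon)$ be the same supremum with $f=f_*$ fixed.

**Corollary 1 (Optimality for Each Problem).** *Under the hypotheses of Theorem 2:*

1. *The weight $\beta_*/(2\Lambda)$ is admissible. It is thus optimal at almost every point, up to the factor $2\Lambda$.*
2. *For all $\varepsilon>0$, $\ \omega_*(\varepsilon)\le\omega(\varepsilon)\le2\Lambda\,\omega_*(\varepsilon)$.*
3. *Let $c=\frac12|x-y|^2$ and $Y=\operatorname{supp}\rho_b$. A positive constant weight is admissible if and only if $T_*$ is Lipschitz. If $T_*$ is $L_*$-Lipschitz, then for all $T$ and $f$,*
$$\|T-T_*\|^2_{L^2(\rho_a)}\le2(d+1)\kappa L_*\,(\mathcal E_1+2\mathcal E_2). \tag{4}$$

Part 2 says that an arbitrary trained potential certifies a map as well as the exact potential does, up to a constant. The proof is in Appendix C.

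**Theorem 3 (Necessity of the MTW Condition).** *Suppose Assumption 3 holds and the weak MTW condition fails. Then there are a finitely supported target and $c$-concave potentials $f_j$ such that*
$$\mathcal E_2(f_j)\to0\qquad\text{and}\qquad \Delta(T_{f_j})/\mathcal E_2(f_j)\to\infty .$$

Since $\mathcal E_1(T_{f_j},f_j)=0$, the equivalence in Theorem 2 holds for all targets exactly when the cost is weak MTW. The proof is in Appendix D.

## 4 Related work

The linear bounds of Hütter and Rigollet (2021), Makkuva et al. (2020) and Rout et al. (2022), like that of Fan et al., impose strong convexity or smoothness on the candidate potential. Asadulaev et al. (2022) allow any potential, but need a strongly convex cost functional, which excludes classical OT.

A second line of work bounds the error uniformly over targets. For the quadratic cost and bounded densities, Mérigot (2026) obtained the sharp $L^2$ exponent $1/4$. Cazelles et al. (2026) proved a related dual bound. Ford (2026) and Ruan (2026) treated singular or unbounded marginals, and Ganedi and Kouhkouh (2026) treated strictly convex translation-invariant costs. These results cover some sources and costs that we do not, but their $L^2$ exponents never exceed $1/4$. Our bounds are linear in the gaps and adapt to the given problem.

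Gigli (2011), Li and Nochetto (2020) and Gallouët et al. (2022) exploit regularity of the true solution. In our notation, they control the error through $\Delta$, which is computed with the exact potential. Theorem 2 transfers such bounds to the gaps of an arbitrary pair.

The closest precedent for Theorem 2 comes from Kähler geometry. For the quadratic cost, the comparison of $\Delta(T_f)$ with $\mathcal E_2(f)$ is the real form of the inequality between the $I$ and $J$ functionals of Aubin (1984), which Berman (2021) applied to OT. We do not claim that case. The passage to arbitrary $T$ is analogous to the quasi-triangle inequality of Berman et al. (2019). Those arguments use the multilinear structure of the Monge–Ampère operator, which general costs lack. Our proof instead combines a minimum of two potentials, as in the rooftop envelopes of Darvas (2017), with a cell contraction modeled on Kneser (1951). Lemma 2 is a form of the quantitative quasi-convexity of Guillen and Kitagawa (2015). Inequality (6) is the usual monotonicity test, also used in Ford (2026, Lemma 2.4).

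## 5 Examples

Throughout this section, $c=\frac12|x-y|^2$.

**Sharpness of the constants.** Let $X=Y$ be the unit ball and let $\rho_a$ be uniform, so that $\Lambda=d+1$. Take $f(y)=\frac12|y|^2-|y|$. Then $D_f(x,y)=|y|-x\cdot y$ and $T_f=0$.

If $\rho_b$ is uniform on the sphere, then $T_*(x)=x/|x|$ and $D_*(x,y)=|x|-x\cdot y$. Hence $\Delta(T_f)=\frac d{d+1}$ and $\mathcal E_2=\frac1{d+1}$, so the second inequality in (2) is an equality.

If $\rho_b=\rho_a$, then $T_*$ is the identity and
$$\|T_f-T_*\|_{L^2(\rho_a)}^2=\frac d{d+2}=(d+1)\,\mathcal E_2 .$$
So (4) is sharp within a factor $4$ in every dimension.

**The range of the map matters.** Let $\rho_a=\rho_b$ be uniform on $X=[0,1]$, and let $Y=[0,2]$. Then $D_*(x,2)=\frac12(1-x)(3-x)$, so $\beta_*(x)\le\frac32(1-x)$ although $L=1$. Thus the factor $\delta$ in Theorem 1 cannot be dropped, and neither can the condition $Y=\operatorname{supp}\rho_b$ in (4).

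## 6 Conclusion and limitation

Duality gaps control a weighted squared error linearly, with no hypothesis on the trained potential. Under Assumption 3, they are equivalent to the intrinsic error for all targets precisely when the cost is weak MTW.

**Limitation.** Maps must take values in a compact set, and the constant in Theorem 1 deteriorates exponentially with the dimension. For a particular regular $f$, the weight of Fan et al. may be larger than ours. Theorem 3 concerns $\Delta$ and does not exclude $L^2$ bounds for other costs. As in earlier work, evaluating $\mathcal E_2$ requires an estimate of the optimal cost.

## A Proof of Error Estimation for Arbitrary Potentials

We first record a standard maximal function bound.

**Lemma 1.** *The set $\{x\in X:L(x)>\lambda\}$ has Lebesgue measure at most $C/\lambda$, where $C$ depends only on $c,X,Y$.*

*Proof.* Let $B$ be a ball containing the $5\operatorname{diam}X$-neighborhood of $X$. For a constant $K$ depending only on $c,X,Y$, the function $U=f_*^c+K|x|^2$ is convex and uniformly Lipschitz near $\bar B$. Its Laplacian on $B$ is therefore a measure $\mu$ of uniformly bounded mass. Let $\mu^*$ be the Hardy–Littlewood maximal function of $\mu$.

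Take differentiability points $x,x'\in X$. Put $s=|x-x'|$ and $W=U-U(x)-\nabla U(x)\cdot(\cdot-x)\ge0$. By the mean value formula, the average of $W$ on $B(x,4s)$ is at most $Cs^2\mu^*(x)$. Convexity gives the same bound, with a larger $C$, for the supremum of $W$ on $B(x,2s)$. Hence $|\nabla W(x')|\le Cs\mu^*(x)$.

Since $\nabla f_*^c=-\nabla_xc(\cdot,T_*)$, Assumption 1 yields
$$\sigma|T_*(x')-T_*(x)|\le|\nabla W(x')|+Cs .$$
Thus $L\le C(1+\mu^*)$ almost everywhere, and the weak $(1,1)$ inequality concludes. ∎

**Proof of Theorem 1.** By Lemma 1, $L<\infty$ a.e. The function $\delta$ is Borel, because the sets $\{\delta\ge r\}$ are closed. It is positive at every Lebesgue point where the density is positive. So $\beta>0$ a.e.

We may assume $R=\operatorname{diam}Y>0$. Choose $s_0\in(0,1]$ such that
$$\|\partial_{xy}c(x+z,w)-\partial_{xy}c(x,w)\|\le\sigma/8\qquad(x\in X,\ |z|\le s_0,\ w\in\operatorname{conv}Y). \tag{5}$$
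Put $\gamma_0=\min\{s_0/R,\ \sigma/(8\Sigma)\}$ and $b=\gamma_0\min\{\delta,1/L\}$. Write $g(x)=D_f(x,T(x))$ and $e(x)=D_f(x,T_*(x))$.

Fix $x\in\operatorname{supp}\rho_a$ with $b(x)>0$ and $r=|T(x)-T_*(x)|>0$. Let $y=T(x)$, and define
$$\xi=\nabla_xc(x,T_*(x))-\nabla_xc(x,y),\qquad\theta=\xi/|\xi|,\qquad s=b(x)r .$$
Then $|\xi|\ge\sigma r$, $\ s\le\min\{s_0,\delta(x)\}$ and $\Sigma L(x)s\le\sigma r/8$.

For $x'=x+z\in X$ and $y'=T_*(x')$, the nonnegativity of $D_f(x,y')$ and $D_f(x',y)$ gives
$$
\begin{aligned}
g(x)+e(x')&\ge c(x,y)+c(x',y')-c(x,y')-c(x',y)\\
&=\int_0^1[\nabla_xc(x+\tau z,y')-\nabla_xc(x+\tau z,y)]\cdot z\,d\tau .
\end{aligned}\tag{6}
$$
For a.e. $x'\in A(x,s,\theta)$, the bracket differs from $\xi$ by at most $\sigma r/4$. Indeed, replacing $y'$ by $T_*(x)$ costs at most $\Sigma L(x)s$. Replacing $x+\tau z$ by $x$ then costs at most $\sigma r/8$, by (5). Since $\xi\cdot z\ge\sigma rs/2$, we obtain
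$$g(x)+e(x')\ge\tfrac\sigma4\,b(x)r^2\qquad\text{for a.e. }x'\in A(x,s,\theta).$$

Let $\mathcal M$ be the centered maximal operator of the measure $\rho_a$. Since $s\le\delta(x)$,
$$\mathcal M\sqrt e\,(x)\ge\alpha\big(\tfrac\sigma4b(x)r^2-g(x)\big)_+^{1/2}.$$
Therefore $\frac\sigma4b|T-T_*|^2\le g+\alpha^{-2}(\mathcal M\sqrt e)^2$ a.e.

For any Radon measure on $\mathbb R^n$, the squared $L^2$ norm of the centered maximal operator is at most a dimensional constant $C_n\ge1$ (Mattila, 1995, Theorem 2.19). Integrating and using (1) proves admissibility with $\gamma=\sigma\gamma_0\alpha^2/(4C_n)$.

Conversely, let $\beta'$ be admissible. Take $f=f_*$, and let $T$ equal a fixed $y$ on an arbitrary Borel set and $T_*$ elsewhere. This gives $\beta'(x)|y-T_*(x)|^2\le D_*(x,y)$ a.e. Letting $y$ range over a countable dense set yields $\beta'\le\beta_*$.

Finally, $D_*$ vanishes on the graph of $T_*$. So $D_*(x,T_*(x'))+D_*(x',T_*(x))$ is a cross-difference of $c$, and
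$$D_*(x,T_*(x'))\le\Sigma\,|x-x'|\,|T_*(x)-T_*(x')| .$$
Hence $\beta_*\le\Sigma/L$. ∎

## B Proof of the Equivalence of Gaps and Error

Throughout this appendix, Assumption 3, (L$_X$) and (L$_Y$) hold. We need three lemmas.

**Lemma 2 (Quantitative quasi-convexity).** *There is $M\ge1$, depending only on $c,X,Y$, with the following property. Let $\phi(s)=c(x_s,y)-c(x_s,y')$ along a $c$-segment with base $y$. For $t\in[0,1]$, put $s(t)=t/(t+M(1-t))$. Then*
$$\phi(s(t))\le(1-t)\phi(0)+t\max\{\phi(0),\phi(1)\}.$$
*If $\phi$ is always convex, one may take $M=1$.*

*Proof.* Assume $y'\ne y$. View $c(x,y)-c(x,y')$ as a function $H$ of $p=-\nabla_yc(x,y)\in X_y$. The coordinate changes and their inverses are bounded in $C^2$, uniformly in $y$. Thus $|\nabla H|\ge|y-y'|/C$ and $\|\nabla^2H\|\le C|y-y'|$.

By (L$_X$), $H$ is quasi-convex. So $\nabla^2H$ is nonnegative on $\nabla H^\perp$ in the interior of $X_y$, and everywhere by continuity. Split the velocity $\xi$ of the segment into its components $\xi^\parallel$ along $\nabla H$ and $\xi^\perp$ orthogonal to it. Then
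$$\phi''\ge\nabla^2H(\xi^\parallel,\xi+\xi^\perp)\ge-2\|\nabla^2H\|\,|\xi|\,\frac{|\phi'|}{|\nabla H|}\ge-K|\phi'|$$
for a uniform $K$. Set $M=e^K$.

Let $s=s(t)$. There is nothing to prove if $\phi(s)\le\phi(0)$. Otherwise $q=\max_{[0,s]}\phi'>0$, and Grönwall's inequality gives $\phi'\ge q/M$ on $[s,1]$. Hence
$$(1-s)(\phi(s)-\phi(0))\le s(1-s)q\le Ms\,(\phi(1)-\phi(s)).$$
Since $t=Ms/(1-s+Ms)$, this rearranges to $\phi(s)\le(1-t)\phi(0)+t\phi(1)$. ∎

Fix two $c$-concave potentials $f_0,f_1$. For $t\ge0$, write
$$v=f_1-f_0,\quad f_t=f_0+tv,\quad D_t=D_{f_t},\quad T_t=T_{f_t},\quad V_t=v\circ T_t,\quad h_y(x)=D_0(x,y).$$
For a.e. $x$, the point $T_t(x)$ is the unique minimizer of $y\mapsto h_y(x)-tv(y)$. Comparing with $T_0(x)$ shows that $V_t\ge V_0$ a.e.

**Lemma 3 (Mass crossing a level set).** *For all $a\in\mathbb R$ and $t\in(0,1]$,*
$$\rho_a(V_0\le a\le V_t)\ \ge\ \kappa^{-1}s(t)^d\,\rho_a(V_0<a<V_1).$$

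*Proof.* Let $Z=\{y\in Y:v(y)=a\}$. If $Z$ is empty, the right side vanishes because $Y$ is connected. Otherwise, define the continuous function
$$Q_t(x)=\min_{y\in Z}h_y(x)-\min_{y'\in Y}\big[h_{y'}(x)+t\,(a-v(y'))_+\big]\ \ge0 .$$

*Step 1: $Q_1=0$ a.e. on $\{V_0<a<V_1\}$.* For $i=0,1$, the $c$-concavity of $f_i$ gives
$$D_i(x,y)=f_i^c(x)+\max_{x'\in X}\,[c(x,y)-c(x',y)-f_i^c(x')].$$
By (L$_Y$), this is quasi-convex in $y$ along $c$-segments with base $x$. So both $h_y(x)$ and $h_y(x)-v(y)$ are quasi-convex along such segments. They are minimized at $T_0(x)$ and $T_1(x)$ respectively.

Let $y$ minimize $q(y)=h_y(x)+(a-v(y))_+$. We find $z\in Z$ with $h_z(x)\le q(y)$.

- If $v(y)=a$, take $z=y$.
- If $v(y)>a$, the segment from $y$ to $T_0(x)$ meets $Z$ at some $z$, and $h_z(x)\le h_y(x)=q(y)$.
- If $v(y)<a$, the segment from $y$ to $T_1(x)$ meets $Z$ at some $z$, and $h_z(x)-a\le h_y(x)-v(y)=q(y)-a$.

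Hence $Q_1(x)=0$.

*Step 2: $V_0\le a\le V_t$ a.e. on $\{Q_t=0\}$.* At such a point, some $y\in Z$ satisfies
$$h_y(x)\le h_{y'}(x)+t(a-v(y'))_+\qquad\text{for all }y'\in Y.$$
If $V_0(x)>a$, the choice $y'=T_0(x)$ shows that $y$ is a second minimizer at time $0$. If $V_t(x)<a$, the choice $y'=T_t(x)$ shows that $y$ is a second minimizer at time $t$. Both contradict uniqueness.

*Step 3: $\rho_a(Q_t=0)\ge\kappa^{-1}s(t)^d\rho_a(Q_1=0)$.* Fix $\varepsilon>0$. By uniform continuity, there is a finite set $Z'\subset Z$ such that $\min_{y\in Z'}h_y\le\min_{y\in Z}h_y+\varepsilon$ on $X$. The cells
$$C_y=\{x\in X:h_y(x)\le h_{y'}(x)\text{ for all }y'\in Z'\},\qquad y\in Z',$$
cover $X$. Their overlaps are null, because $\nabla(h_y-h_{y'})\ne0$ for $y\ne y'$.

For $y\in Z'$, choose $x_y\in X$ with $h_y(x_y)=0$. Let $\Phi_y(x)$ be the point at parameter $s(t)$ on the $c$-segment with base $y$ from $x_y$ to $x$. In the coordinates of $X_y$, the map $\Phi_y$ is a homothety of ratio $s(t)$. So for Borel $E\subset X$,
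$$\rho_a(\Phi_y(E))\ge\kappa^{-1}s(t)^d\rho_a(E). \tag{7}$$
We have $h_y(x_y)-h_{y'}(x_y)\le0$ for every $y'\in Y$. Hence Lemma 2 gives, for any $b\ge0$,
$$h_y(x)-h_{y'}(x)\le b\quad\Longrightarrow\quad h_y(\Phi_y(x))-h_{y'}(\Phi_y(x))\le tb. \tag{8}$$

Taking $b=0$ and $y'\in Z'$ shows that $\Phi_y(C_y)\subset C_y$. If $x\in C_y$ and $Q_1(x)=0$, the hypothesis of (8) holds for every $y'\in Y$ with $b=(a-v(y'))_++\varepsilon$. Therefore $Q_t(\Phi_y(x))\le\varepsilon$.

The sets $\Phi_y(C_y\cap\{Q_1=0\})$ are thus essentially disjoint subsets of $\{Q_t\le\varepsilon\}$. Summing (7) gives
$$\rho_a(Q_t\le\varepsilon)\ge\kappa^{-1}s(t)^d\rho_a(Q_1=0).$$
Let $\varepsilon\downarrow0$. Combining the three steps proves the lemma. ∎

Now define
$$k_x(t)=D_t(x,T_0(x))=\max_{y\in Y}\big[t(v(y)-V_0(x))-h_y(x)\big],\qquad k(t)=\int k_x(t)\,d\rho_a .$$
The functions $k_x$ are convex and uniformly Lipschitz. For each $t$, the maximizer is unique for a.e. $x$. By dominated convergence, $k$ is differentiable, with $k(0)=0$ and
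$$k'(t)=\int(V_t-V_0)\,d\rho_a,\qquad tk'(t)-k(t)=\int D_0(x,T_t(x))\,d\rho_a. \tag{9}$$

**Lemma 4 (Comparison of exact maps).** *For any $c$-concave $f_0,f_1$,*
$$\int D_0(x,T_1(x))\,d\rho_a\le(\Lambda-1)\int D_1(x,T_0(x))\,d\rho_a .$$

*Proof.* Integrating Lemma 3 over $a$ gives $k'(t)\ge\kappa^{-1}s(t)^dk'(1)$ for $t\in(0,1]$. Since $s(t)\ge1-M(1-t)$,
$$k(1)\ge\frac{k'(1)}\kappa\int_0^1\big(1-M(1-t)\big)_+^d\,dt=\frac{k'(1)}\Lambda .$$
Thus $k'(1)-k(1)\le(\Lambda-1)k(1)$, which is the claim by (9). ∎

**Proof of Theorem 2.** For $t>0$, the potential $f_t$ need not be $c$-concave. However, its envelope $\hat f_t$ has the same map $T_t$ and satisfies $D_{\hat f_t}\le D_t$. Applying Lemma 4 to $f_0$ and $\hat f_t$, and using (9), gives
$$tk'(t)\le\Lambda k(t)\qquad\text{for all }t>0 .$$
So $k(\tau)\le\tau^\Lambda k(1)$ for $\tau\ge1$.

Take $\tau=1+1/(\Lambda-1)$. Then $\tau/(\tau-1)=\Lambda$ and $\tau^{\Lambda-1}<3$. For a.e. $x$ and every $y$,
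$$D_1(x,y)=k_x(1)-(v(y)-V_0(x))+h_y(x),\qquad \tau(v(y)-V_0(x))\le k_x(\tau)+h_y(x).$$
Combining these two relations gives
$$(\tau-1)D_0(x,y)\le\tau D_1(x,y)+k_x(\tau)-\tau k_x(1).$$
Put $y=T(x)$ and integrate. Since $k(\tau)-\tau k(1)\le2\tau k(1)$,
$$\int D_0(x,T(x))\,d\rho_a\le\Lambda\left(\int D_1(x,T(x))\,d\rho_a+2\int D_1(x,T_0(x))\,d\rho_a\right). \tag{10}$$

Apply (10) and Lemma 4 with $(f_0,f_1)=(f_*,\hat f)$. Together with (1) and $D_{\hat f}\le D_f$, this proves (2). When $f$ is $c$-concave, the choice $(f_0,f_1)=(f,f_*)$ proves (3). Adding the inequalities gives the two-sided estimate. ∎

## C Proof of Optimality for Each Problem

*Part 1.* By (2), $\int\beta_*|T-T_*|^2\,d\rho_a\le\Delta(T)\le2\Lambda\mathcal E$. Optimality follows from Theorem 1.

*Part 2.* The first inequality is immediate. Note that $\mathcal E(T,f_*)=\Delta(T)$. If $\mathcal E(T,f)\le\varepsilon$, then $\Delta(T)\le2\Lambda\varepsilon$ by (2).

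Since $\rho_a$ has no atoms, Lyapunov's convexity theorem gives a Borel set carrying the fraction $1/(2\Lambda)$ of both $\Delta(T)$ and $\|T-T_*\|^2_{L^2(\rho_a)}$. The map equal to $T$ on this set and to $T_*$ elsewhere has intrinsic error at most $\varepsilon$. Hence $\|T-T_*\|^2_{L^2(\rho_a)}\le2\Lambda\omega_*(\varepsilon)$.

*Part 3.* If a positive constant is admissible, Theorem 1 shows that $L$ is essentially bounded. So $T_*$ has a Lipschitz version.

Conversely, let $T_*$ be $L_*$-Lipschitz. Here $X$ and $Y$ are convex and $M=1$. Put
$$U=f_*^c+\tfrac12|x|^2,\qquad \psi(y)=\max_{x\in X}\{x\cdot y-U(x)\}.$$
Then $D_*(x,y)=U(x)+\psi(y)-x\cdot y$, and $\nabla U=T_*$ in the interior of $X$.

The compact set $T_*(X)$ contains $\operatorname{supp}\rho_b=Y$, and $T_*(\partial X)$ is Lebesgue null. So Lebesgue-almost every $y\in Y$ equals $T_*(x)$ for an interior point $x$. For small $z$, testing the definition of $\psi(y+z)$ at $x+z/L_*$ gives
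$$\psi(y+z)\ge\psi(y)+x\cdot z+\frac{|z|^2}{2L_*}.$$
Thus the Alexandrov Hessian of $\psi$ is at least $I/L_*$ almost everywhere on $Y$. The singular part of its distributional Hessian is nonnegative, so $\psi$ is $1/L_*$-strongly convex on $Y$.

Since $x\in\partial\psi(T_*(x))$, it follows that $D_*(x,y)\ge|y-T_*(x)|^2/(2L_*)$ for all $y\in Y$. Now (2) gives (4). ∎

## D Proof of the Necessity of the MTW Condition

The idea is to build a contact set that has a null component lying outside the convex hull of its bulk.

*Step 1: a bad segment.* Property (L$_X$) fails for some $y\ne y'$. By continuity, we may take $y$ in the interior of $Y$. Identify $X$ with $X_y$ through $p=-\nabla_yc(x,y)$, and write
$$H_z=c(\cdot,y)-c(\cdot,z),\qquad H=H_{y'} .$$
There is a segment $[p_0,p_1]$ containing a point $\bar p$ with $H(\bar p)>\max\{H(p_0),H(p_1)\}$.

Choose a level strictly between these two numbers. Move $p_0$ to the last point before $\bar p$ at which $H$ attains that level. Then
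$$H(p_1)<H(p_0)=\min_{[p_0,\bar p]}H<H(\bar p).$$
Put $\theta=p_1-p_0$ and $\ell(p)=\theta\cdot p$. On a sufficiently small neighborhood $N$ of the segment in $X_y$,
$$H>H(p_1)\ \text{ where }\ell\le\ell(\bar p),\qquad H>H(p_0)\ \text{ where }\ell=\ell(\bar p). \tag{11}$$

*Step 2: the target.* For each vector $w$, we have $H_{y+\varepsilon w}(p)/\varepsilon\to w\cdot p$ uniformly as $\varepsilon\downarrow0$. Approximating a thin polytope around the segment, we obtain finitely many $y_i\in Y$ and $b_i\in\mathbb R$ such that
$$P=\{p\in X_y:H_{y_i}(p)\le b_i\text{ for all }i\}$$
lies in $N$ and contains a relative neighborhood of the segment. Define
$$\lambda=\min\{H(p):p\in P,\ \ell(p)\le\ell(\bar p)\},\qquad K=P\cap\{H\le\lambda\}.$$

By (11), $H(p_1)<\lambda\le H(p_0)$. So $K$ contains a relative neighborhood of $p_1$ and has positive mass. The set $K\cap\{\ell\le\ell(\bar p)\}$ is nonempty and avoids $\{\ell=\ell(\bar p)\}$. It is null, because it lies in a level set of $H$ and $\nabla H\ne0$. Consequently,
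$$\ell_0:=\min_K\ell\ <\ \ell(\bar p)\ \le\ \ell_1:=\operatorname*{ess\,inf}_K\ell .$$

Now set
$$u=\max\Big\{-c(\cdot,y),\ -c(\cdot,y')-\lambda,\ \max_i\,[-c(\cdot,y_i)-b_i]\Big\},\qquad f_*(z)=\min_X\,[u+c(\cdot,z)].$$
Then $f_*$ is $c$-concave and $f_*^c=u$ on $X$. The measure $\rho_b=(T_{f_*})_\sharp\rho_a$ is supported in $\{y,y'\}\cup\{y_i\}$, and $f_*$ is an optimal potential for it. The function $h=u+c(\cdot,y)\ge0$ vanishes exactly on $K$.

*Step 3: the potentials.* For small $t>0$, the point $z_t=y-t\theta$ lies in $Y\setminus\operatorname{supp}\rho_b$. Uniformly on $X$,
$$u+c(\cdot,z_t)=h+t\ell+O(t^2),\qquad\text{so}\qquad f_*(z_t)\le t\ell_0+O(t^2).$$
Fix $\eta>0$. Let $g_t$ agree with $f_*$ except at $z_t$, where we raise its value to $t(\ell_1+\eta)$. Then
$$g_t^c-u=\big(t(\ell_1+\eta-\ell)-h+O(t^2)\big)_+,\qquad\mathcal E_2(g_t)=\int(g_t^c-u)\,d\rho_a .$$

The set $K_\eta=K\cap\{\ell<\ell_1+\eta\}$ has positive mass. By dominated convergence,
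$$\lim_{t\downarrow0}\frac{\mathcal E_2(g_t)}t=\int_K(\ell_1+\eta-\ell)_+\,d\rho_a\le\eta\,\rho_a(K_\eta).$$

For a.e. $x\in K_\eta$ and all sufficiently small $t$, we have $g_t^c(x)>u(x)$, and hence $T_{g_t}(x)=z_t$. At such points $D_*(x,z_t)\ge t(\ell_1-\ell_0)-O(t^2)$. Fatou's lemma, along any sequence $t\downarrow0$, gives
$$\liminf_{t\downarrow0}\frac{\Delta(T_{g_t})}t\ge(\ell_1-\ell_0)\,\rho_a(K_\eta).$$

Replacing $g_t$ by its $c$-concave envelope keeps $T_{g_t}$ and does not increase $\mathcal E_2$. Thus $\mathcal E_2(\hat g_t)\to0$ and
$$\liminf_{t\downarrow0}\frac{\Delta(T_{\hat g_t})}{\mathcal E_2(\hat g_t)}\ge\frac{\ell_1-\ell_0}{\eta}.$$
The target does not depend on $\eta$. Letting $\eta\downarrow0$ and choosing a diagonal sequence proves Theorem 3. ∎
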